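\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Supp}{\operatorname{Supp}}

\begin{document}

\title{A Hamming Bound for Service Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many servers are needed so that any one of $k$ data objects can be served at rate $t>2$. Put $\theta=(t-1)/(t-2)$. We prove that a systematic scheme with $r$ parity servers, linear or not and over any finite alphabet, must satisfy $k+r\le 1+\theta+\cdots+\theta^{r-1}$. Shortened $q$-ary Hamming codes are therefore optimal systematic schemes at rate $2+1/(q-1)$, and for $r\ge3$ the Hamming codes are the only systematic linear codes that meet the bound. For linear codes with arbitrary generator matrices over finite fields of fixed characteristic, we obtain the same bound asymptotically: $r\ge(1-o(1))\log_\theta k$ for fixed $t$. Over all finite fields and all generator matrices, the best rate with $2\le r=o(\log k)$ redundant servers is $2+(1+o(1))k^{-1/(r-1)}$, and the least redundancy for a fixed rate $t>2$ is $\Theta(\log k)$.
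\end{abstract}

\begin{IEEEkeywords}
Service rate region, Hamming codes, redundancy, recovery sets, projective spaces.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{coded} storage system can answer a request for a popular object by reading several other servers. Redundancy thus provides throughput as well as protection against failures. The service rate region (SRR) measures this benefit. It consists of the request rates that the system can sustain without overloading a server \cite{noori,aktas}. Research on the SRR follows two directions:
\begin{enumerate}
\item computing the region of a given code;
\item finding the shortest code whose region contains a given set of demands.
\end{enumerate}

Much is known about the first problem, for example for simplex, first-order Reed--Muller and MDS codes \cite{kks,aktas,lymds}, and for codes whose duals hold designs \cite{ly,cyb,ycb}. Our starting point is a result of Choudhary and Bhaintwal \cite[Theorem 2]{cb}, which can also be derived from the work of Ly and Soljanin \cite{ly}. In the systematic Hamming code Ham$(r,q)$, every object can be served at rate $2+1/(q-1)$, regardless of $r$. In particular, about $\log_2k$ parity servers give each of $k$ objects the rate $3$. By contrast, a binary linear code with three pairwise disjoint recovery sets for every object needs redundancy $\Omega(\sqrt k)$ \cite{rv,wootters}. This raises the question of whether any other code, over any alphabet, can do better than the Hamming code.

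That question belongs to the second problem, for the simplex $\{\lambda\ge0:\sum_i\lambda_i\le t\}$. Kazemi et al.\ \cite{kkss} gave general lower bounds for binary codes and solved the case $k=2$. Their bound for the simplex is $n\ge t(2^k-1)/2^{k-1}$, which says nothing when $k\ge 2t$. K{\i}l{\i}\c{c} et al.\ \cite{kilic} bounded the length for a given field and the field size for a given length. One can also use the fact that the minimum distance is at least $t$ \cite{kks,polytope} and apply the sphere-packing bound. Over the large fields used in storage this gives little, since MDS codes reach distance $3$ with two parity symbols.

We show that service rates obey a Hamming bound in which the alphabet size does not appear. Its place is taken by the real number $\theta=(t-1)/(t-2)$, which equals $q$ when $t=2+1/(q-1)$. Our results, for $t>2$ and redundancy $r=n-k$, are as follows.
\begin{itemize}
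\item Every systematic scheme over a finite alphabet that serves each object at rate $t$ has $n\le(\theta^r-1)/(\theta-1)$ (Theorem \ref{bound}). This solves the second problem exactly, among systematic schemes, for every $k$ and every rate $2+1/(q-1)$ with $q$ a prime power.
\item For $r\ge3$, a systematic linear code meets this bound only if it is a Hamming code over a subfield. A systematic binary scheme of length $2^r-1$ with rate $3$ must be a translate of the Hamming code (Theorem \ref{unique}).
\item For an arbitrary generator matrix over any finite field, $n\le(\theta+1)^{r-1}$ when $t\le3$ (Theorem \ref{anyfield}). This determines the best rate asymptotically whenever $2\le r=o(\log k)$.
\item For an arbitrary generator matrix in fixed characteristic and fixed $t$, we have $n\le(\theta+o(1))^r$ (Theorem \ref{charp}). So non-systematic encoding over extension fields does not improve on Hamming codes asymptotically.
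\item Every rate $t$ is achievable with at most $8t^2\lceil\ln k\rceil$ parity servers, over every finite field (Theorem \ref{construction}). Our lower bound is of order $t\log(k/t)$ for large $t$, so the growth in $t$ is not settled here.
\end{itemize}

Several of the tools have precedents. The expression $(\theta^r-1)/(\theta-1)$ also appears in Kung's bound for matroids with no long line minor \cite{kung}, under a different hypothesis. Repeated shortening along recovery sets is standard for locally repairable codes \cite{ghsy}. The proof of Theorem \ref{charp} uses a list-size argument of Kopparty et al.\ \cite{krsw} and products of dual codewords, as in \cite{rv,wootters}. Theorem \ref{construction} applies the classical set systems with small intersections \cite{ks,nw}.

Section \ref{prelim} fixes the notation. Section \ref{main} contains the results and their proofs, first for systematic schemes and then for arbitrary generator matrices. Section \ref{concl} lists the questions that remain.

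\section{Preliminaries}\label{prelim}

We write $[n]=\{1,\ldots,n\}$. All fields and alphabets are finite. The letter $q$ denotes a prime power unless stated otherwise, and $\F$ denotes an arbitrary finite field.

\subsection{Service Rate Region}

A \emph{storage scheme} over an alphabet $\Sigma$, $|\Sigma|\ge2$, is an injective map $\Sigma^k\to\Sigma^n$ with $k\ge1$. Its \emph{redundancy} is $r=n-k$. A set $R\subseteq[n]$ is a \emph{recovery set} for object $i$ if the $i$-th message symbol is a function of the symbols stored in $R$. The scheme is \emph{systematic} if server $i$ stores object $i$ for every $i\in[k]$. We then call $[k]$ the data servers and $J=[n]\setminus[k]$ the parity servers. Array codes are included, by taking $\Sigma$ to be a vector space.

A linear scheme is given by a $k\times n$ generator matrix $G$ of rank $k$ over $\F$. In this case $R$ is a recovery set for $i$ exactly when the unit vector $e_i$ lies in the span of the columns indexed by $R$.

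\begin{definition}[\cite{aktas}]
A vector $\lambda\in\mathbb{R}_{\ge0}^k$ belongs to the SRR if there are numbers $\lambda_{iR}\ge0$, indexed by the objects $i$ and their recovery sets $R$, such that
\[
\sum_R\lambda_{iR}=\lambda_i\quad(i\in[k]),\qquad \sum_i\sum_{R\ni j}\lambda_{iR}\le1\quad(j\in[n]).
\]
Let $\lambda_i^*$ be the largest $x$ for which $xe_i$ is in the SRR, and let $\delta=\min_i\lambda_i^*$.
\end{definition}

The SRR is convex, so it contains the simplex $\{\lambda\ge0:\sum_i\lambda_i\le t\}$ if and only if $\delta\ge t$. A single parity server storing the sum of all objects gives $\delta\ge2$. We therefore assume $t>2$ throughout, and put
\[
\theta=\frac{t-1}{t-2}>1,\qquad N_\theta(m)=1+\theta+\cdots+\theta^{m-1},\qquad N_\theta(0)=0 .
\]
Thus $t=2+1/(\theta-1)$ and $N_\theta(m)=1+\theta N_\theta(m-1)$.

The next lemma is the allocation of \cite{cb,ly}, stated for shortened codes.

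\begin{lemma}\label{hamming}
If $1\le k\le N_q(r)-r$, then over every field containing $\F_q$ there is a systematic $[k+r,k]$ code with $\delta\ge2+1/(q-1)$.
\end{lemma}
\begin{proof}
Take a parity-check matrix $[A\mid I_r]$ over $\F_q$ whose $k+r$ columns are pairwise independent. For a data server $i$, there are $q^{r-1}$ dual codewords $c$ over $\F_q$ with $c_i=1$, and $(q-1)q^{r-2}$ of them are nonzero at any given $j\ne i$. Assign rate $1$ to $\{i\}$ and rate $1/((q-1)q^{r-2})$ to each set $\Supp(c)\setminus\{i\}$. Every server has load $1$, and the total rate is $1+q/(q-1)$. These sets remain recovery sets over an extension field.
\end{proof}

\subsection{The rank function of a scheme}

Let $X=(X_1,\ldots,X_n)$ be the encoding of a uniformly random message, and let $\ent$ denote entropy in base $|\Sigma|$. For $A\subseteq[n]$ define
\[
\rho(A)=|A|-\ent(X_A\mid X_{[n]\setminus A})=|A|-k+\ent(X_{[n]\setminus A}).
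\]
For a linear code, $\ent(X_A\mid X_{[n]\setminus A})$ is the dimension of the subcode supported on $A$. Hence $\rho(A)$ is then the rank of the columns of a parity-check matrix indexed by $A$.

\begin{lemma}\label{rank}
The function $\rho$ is nondecreasing and submodular, with $0\le\rho(A)\le|A|$ and $\rho([n])=r$. For a systematic scheme the following also hold.
\begin{enumerate}
\item If $A\subseteq J$, then $\rho(A)=|A|$.
\item If $i\in A$ is a data server and $R\not\ni i$ is a recovery set for $i$, then $\rho(A\setminus(R\cup\{i\}))\le\rho(A)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Submodularity follows from that of entropy, and $\rho(\emptyset)=0$, $\rho([n])=r$ are immediate. For $j\notin B$,
\begin{equation}\label{increment}
\rho(B\cup\{j\})-\rho(B)=1-\ent(X_j\mid X_{[n]\setminus(B\cup\{j\})})\in[0,1],
\end{equation}
which gives the remaining general claims. Statement 1 holds because the data determine the parities. For statement 2, let $B=A\setminus(R\cup\{i\})$. The complement of $B\cup\{i\}$ contains $R$, so \eqref{increment} gives $\rho(B)+1=\rho(B\cup\{i\})\le\rho(A)$.
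\end{proof}

\section{Optimality of Hamming Codes}\label{main}

\subsection{The bound for systematic schemes}

\begin{theorem}\label{bound}
Consider a systematic scheme with $r$ parity servers over any finite alphabet. Let $t>2$ and $I=\{i\in[k]:\lambda_i^*\ge t\}$. Then
\begin{equation}\label{hered}
|A|\le N_\theta(\lfloor\rho(A)\rfloor)\qquad\text{for all }A\subseteq I\cup J.
\end{equation}
In particular, at most $N_\theta(r)-r$ objects can be served at rate $t$, and $\delta\ge t$ implies
\[
n\le\frac{\theta^r-1}{\theta-1}.
\]
\end{theorem}
\begin{proof}
We use induction on $|A|$. Put $m=\lfloor\rho(A)\rfloor$. If $A\subseteq J$, then $|A|=m\le N_\theta(m)$.

Otherwise choose $i\in A\cap I$ and an allocation that serves object $i$ at rate $t$. The recovery sets containing server $i$ carry rate at most $1$, so the others carry rate at least $t-1$. Choose one of these others, $R$, at random with probability proportional to its rate. Each server lies in $R$ with probability at most $1/(t-1)$. The random set $B_i=A\setminus(R\cup\{i\})$ therefore satisfies
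\begin{equation}\label{cover}
\Pr[j\in B_i]\ge1-\frac1{t-1}=\frac1\theta\qquad(j\in A\setminus\{i\}).
\end{equation}
By Lemma \ref{rank} we always have $\rho(B_i)\le\rho(A)-1$, so $|B_i|\le N_\theta(m-1)$ by induction. Hence
\begin{equation}\label{step}
\frac{|A|-1}{\theta}\le\E|B_i|\le N_\theta(m-1),
\end{equation}
that is, $|A|\le N_\theta(m)$. The last assertions follow by taking $A=I\cup J$.
\end{proof}

Together with Lemma \ref{hamming}, this gives the exact optimum at the rates of the Hamming codes.

\begin{corollary}\label{exact}
Let $q$ be a prime power and $k\ge1$. The least redundancy of a systematic scheme with $\delta\ge2+1/(q-1)$, over all finite alphabets, is the least $r$ such that $(q^r-1)/(q-1)\ge k+r$. It is attained by a shortened Hamming code over every field containing $\F_q$.
\end{corollary}

\subsection{Schemes that meet the bound}

We next show that equality in Theorem \ref{bound} forces the servers to form a projective space. The hypothesis concerns only the data servers, so the structure on the parity servers has to be deduced.

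\begin{lemma}\label{geometry}
Suppose that a systematic scheme has $\delta\ge t>2$, $r\ge3$ and $n=N_\theta(r)$. Then $\theta$ is an integer $q\ge2$. Any two servers form a set of rank $2$, and the sets of size $q+1$ and rank $2$ are the lines of a projective space of dimension $r-1$ on $[n]$.
\end{lemma}
\begin{proof}
Write $N=N_\theta$. Call $A\subseteq[n]$ an \emph{$m$-space} if $|A|=N(m)$ and $\rho(A)\le m$. By \eqref{hered}, a set with more than $N(m-1)$ elements has rank at least $m$. So an $m$-space has rank exactly $m$, and it contains at most $m$ parity servers. If $B\ne B'$ are $m$-spaces, then $\rho(B\cup B')\ge m+1$. Submodularity and \eqref{hered} then give
\begin{equation}\label{meet}
\rho(B\cap B')\le m-1,\qquad |B\cap B'|\le N(m-1).
\end{equation}

Let $A$ be an $m$-space with $m\ge2$. It contains a data server, since $N(m)>m$. For every data server $i\in A$, both inequalities in \eqref{step} are equalities. Thus the random set $B_i$ is always an $(m-1)$-space, and it contains each $j\in A\setminus\{i\}$ with probability exactly $1/\theta$. Descending from the $r$-space $[n]$, we reach a $2$-space. Hence $1+\theta$ is an integer, and we write $q=\theta\ge2$.

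\emph{Claim.} For $m\ge2$, every $m$-space $A$ contains exactly $N(m)$ $(m-1)$-spaces, and any two points of $A$ lie in a $2$-space contained in $A$.

This is clear for $m=2$, as the $1$-spaces are the singletons. Let $m\ge3$ and assume the claim for $m-1$. Call the $(m-1)$-spaces in $A$ \emph{blocks}, and put
\[
v=N(m),\qquad \kappa=N(m-1),\qquad \mu=N(m-2).
\]
Then $\kappa=1+q\mu$, $\kappa-\mu=q^{m-2}$ and $v-\kappa=q^{m-1}$. For a block $B$ and a data server $i\in A$,
\begin{equation}\label{mean}
\E|B\cap B_i|=\frac{|B\setminus\{i\}|}{q}=
\begin{cases}\mu+1/q,&i\notin B,\\ \mu,&i\in B.\end{cases}
\end{equation}
By \eqref{meet}, the first case shows that every block avoiding $i$ occurs as $B_i$ with positive probability. The second case then shows that a block containing $i$ and a block avoiding $i$ meet in exactly $\mu$ points. The symmetric difference of two distinct blocks has at least $2q^{m-2}>m$ points, so it contains a data server. Hence any two distinct blocks meet in exactly $\mu$ points. The first case of \eqref{mean} now reads $\Pr[B_i=B]\,q^{m-2}=1/q$. Therefore exactly $q^{m-1}$ blocks avoid each data server of $A$.

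Let $\deg y$ be the number of blocks containing $y\in A$. We show that $\deg y\le\kappa$. Some block $B$ avoids $y$, because $B_i$ does so with positive probability. Each block through $y$ meets $B$ in an $(m-2)$-space. Two distinct blocks through $y$ give distinct $(m-2)$-spaces, since otherwise they would share $\mu+1$ points. By induction $B$ contains $\kappa$ such spaces, as required.

Let the number of blocks be $v-d$. Counting incidences gives
\[
\sum_{y\in A}(\kappa-\deg y)=d\kappa .
\]
All terms are nonnegative, so $d\ge0$. Each data server has degree $v-d-q^{m-1}=\kappa-d$ and so contributes $d$ to the sum. There are at least $v-m>\kappa$ data servers in $A$, because $q^{m-1}>m$. Hence $d=0$, and every point has degree $\kappa$.

We finish with the usual argument for symmetric designs \cite{ryser}. The point--block incidence matrix $Q$ is square, and $Q^\top Q=(\kappa-\mu)I_v+\mu\mathbf{1}\mathbf{1}^\top$ is invertible. Since $Q$ has constant row and column sums, it commutes with this matrix, so $QQ^\top=Q^\top Q$. Thus any two points of $A$ lie in $\mu\ge1$ blocks. Applying the induction hypothesis to one such block proves the claim.

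Call the $2$-spaces \emph{lines}. By the claim and \eqref{meet}, two points lie on a unique line, and every line has $q+1\ge3$ points. Two distinct points have rank $2$ by \eqref{hered}. Hence, by submodularity, adjoining to a set the line through two of its points does not increase its rank.

Now start with three noncollinear points and adjoin lines for as long as possible. The resulting set $\Pi$ has rank at most $3$, so $|\Pi|\le q^2+q+1$. It contains the $q+1$ lines joining one of the three points to the line through the other two, so $|\Pi|=q^2+q+1$. Thus $\Pi$ is a projective plane of order $q$, and any two of its lines meet. The Veblen--Young axioms \cite{vy} follow. The dimension is $r-1$ because there are $N_q(r)$ points.
\end{proof}

\begin{theorem}\label{unique}
Let $r\ge3$, $t>2$ and $n=N_\theta(r)$.
\begin{enumerate}
\item A systematic linear $[n,n-r]$ code over $\F$ has $\delta\ge t$ if and only if $\theta$ is the order $q$ of a subfield of $\F$ and the code is monomially equivalent to the $\F$-span of Ham$(r,q)$.
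\item A systematic binary scheme, linear or not, of length $2^r-1$ and redundancy $r$ has $\delta\ge3$ only if its set of codewords is a translate of a Hamming code.
\end{enumerate}
\end{theorem}
\begin{proof}
In statement 1, sufficiency follows from the allocation in Lemma \ref{hamming}. For necessity, apply Lemma \ref{geometry}. The columns of a parity-check matrix are distinct points spanning $PG(r-1,\F)$. By \eqref{hered}, a line of $PG(r-1,\F)$ contains at most $q+1$ of them. So the lines of Lemma \ref{geometry} are the intersections of this point set with the lines joining its points. By the classical coordinatization theorem \cite{vy,hirschfeld}, a projective space of dimension $r-1\ge2$ embedded in this way is, in suitable coordinates, $PG(r-1,\F_0)$ for a subfield $\F_0$ of $\F$. Counting the points of a line gives $|\F_0|=q$. After row operations and scaling of columns, the parity-check matrix is that of Ham$(r,q)$.

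In statement 2 we have $q=2$, so the projective space is $PG(r-1,2)$. By the claim in Lemma \ref{geometry}, there are $2^r-1$ $(r-1)$-spaces, and each contains the line through any two of its points. They are therefore all the hyperplanes. Let $B$ be a hyperplane and $D=[n]\setminus B$. Then
\[
\ent(X_D)=\rho(B)-|B|+k=|D|-1 .
\]
For $y\in D$ we have $\rho(B\cup\{y\})=\rho(B)+1$, so by \eqref{increment} the symbol $X_y$ is determined by $X_{D\setminus\{y\}}$. The projection of the code onto $D$ thus has at least $2^{|D|-1}$ words, no two of them at distance $1$. Such a set consists of all words of even weight or of all words of odd weight. Hence every parity check of the Hamming code is constant on the code. Since the two codes have the same size, the statement follows.
\end{proof}

In particular, the nonlinear perfect binary codes \cite{vasilev} have the same size and distance as Hamming codes, but no systematic encoding of them reaches rate $3$ unless the code is a translate of a Hamming code.

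\begin{example}
Let $k=11$. Over a large field, a systematic $[13,11]$ MDS code has distance $3$, but Theorem \ref{bound} limits its $\delta$ to $2+1/11$. By Corollary \ref{exact}, a systematic scheme with $\delta\ge3$ needs four parity servers over any alphabet, and Ham$(4,2)$ attains this. By Theorem \ref{unique}, a systematic linear code over a field of odd characteristic needs at least five, however large the field is.
\end{example}

\subsection{Arbitrary generator matrices}

The proof of Theorem \ref{bound} removes the one server that stores the requested object. For a non-systematic matrix there may be no such server, and we need a different description of the allocations.

Let $G$ be a generator matrix over $\F$ with $\delta\ge t$, and let $V$ be the dual code, of dimension $r$. We regard vectors as functions on $[n]$. For $Z\subseteq[n]$, let $V_Z\subseteq\F^Z$ be the space of restrictions of the words of $V$ to $Z$. Its dimension is $\rho(Z)$.

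\begin{definition}
A function $f\in\F^Z\setminus V_Z$ is \emph{$t$-served} if there are weights $w(g)\ge0$, $g\in V_Z$, such that
\begin{equation}\label{served}
\sum_g w(g)=t,\qquad \sum_{g:\,g(y)\ne f(y)}w(g)\le1\quad(y\in Z).
\end{equation}
\end{definition}

Every $g\in V_Z$ differs from $f$ somewhere, so each weight is at most $1$.

\begin{lemma}\label{span}
For every nonempty $Z\subseteq[n]$, the space $\F^Z$ is spanned by $V_Z$ and the $t$-served functions.
\end{lemma}
\begin{proof}
Choose $f_i\in\F^n$ with $Gf_i^\top=e_i$. Then $V$ and $f_1,\ldots,f_k$ span $\F^n$, so their restrictions span $\F^Z$. For each recovery set $R$ of object $i$ there is $g_R\in V$ with $\Supp(f_i-g_R)\subseteq R$. Take an allocation serving object $i$ at rate $t$, and move the rate of $R$ to the restriction of $g_R$. The resulting weights satisfy \eqref{served} for $f_i|_Z$. So $f_i|_Z$ is either in $V_Z$ or $t$-served.
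\end{proof}

Fix $\gamma>1$ and choose a nonempty set $Z\subseteq[n]$ that maximizes $|Z|\gamma^{-\rho(Z)}$. We call such a set \emph{$\gamma$-extremal}. Comparison with $[n]$ gives
\begin{equation}\label{extremal}
n\le\gamma^r\cdot|Z|\gamma^{-\rho(Z)} .
\end{equation}
For a $t$-served function $f$ on $Z$ and $g\in V_Z$, put
\[
A_g=\{y\in Z:g(y)=f(y)\},\qquad\alpha(g)=|A_g|/|Z| .
\]
Averaging \eqref{served} over $y$ gives
\begin{equation}\label{load}
\sum_g w(g)\,(1-\alpha(g))\le1 .
\end{equation}
Suppose that $g_1,\ldots,g_j\in V_Z$ are affinely independent, and let $Y=A_{g_1}\cap\cdots\cap A_{g_j}$. The restriction map $V_Z\to V_Y$ kills the $j-1$ independent differences $g_a-g_1$. Hence $\rho(Y)\le\rho(Z)-j+1$, and the choice of $Z$ gives
\begin{equation}\label{spread}
|A_{g_1}\cap\cdots\cap A_{g_j}|\le\gamma^{1-j}|Z| .
\end{equation}

\begin{theorem}\label{anyfield}
Let $G$ be any generator matrix, over any finite field, with redundancy $r$ and $\delta\ge t>2$.
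\begin{enumerate}
\item If $t\le3$, then $n\le(\theta+1)^{r-1}$.
\item For every $t>2$, we have $r\ge\frac{t-2}{2}\ln\frac nt$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z$ be $\gamma$-extremal, and suppose that some $f$ on $Z$ is $t$-served. At least three weights are positive. Let $\alpha_1\ge\alpha_2\ge\alpha_3$ be the three largest values of $\alpha(g)$, taken at distinct $g$. By \eqref{load} and $w(g)\le1$,
\begin{equation}\label{three}
t-1\le\sum_gw(g)\alpha(g)\le\alpha_1+\alpha_2+(t-2)\alpha_3 .
\end{equation}
By \eqref{spread} with $j=2$ and inclusion--exclusion,
\[
\alpha_1+\alpha_2\le1+1/\gamma,\qquad\alpha_1+\alpha_2+\alpha_3\le1+3/\gamma .
\]
If $t\le3$, multiply these by $3-t$ and $t-2$ and add. Then \eqref{three} gives $t-1\le1+(2t-3)/\gamma$, that is, $\gamma\le\theta+1$. For every $t>2$, the right side of \eqref{three} is at most $\frac t2(\alpha_1+\alpha_2)$, which gives $\gamma\le t/(t-2)$.

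If $\gamma$ exceeds the relevant threshold, there is therefore no $t$-served function on $Z$. By Lemma \ref{span}, $|Z|=\rho(Z)$, and \eqref{extremal} gives
\[
n\le\gamma^r\max_{m\ge1}m\gamma^{-m}.
\]
For $\gamma\ge2$ the maximum is $1/\gamma$, and letting $\gamma$ decrease to $\theta+1$ proves statement 1. In general the maximum is at most $1/(e\ln\gamma)$. Let $\gamma$ decrease to $t/(t-2)$ and use $2/t\le\ln\frac t{t-2}\le2/(t-2)$. This gives $n\le\frac t{2e}\exp\bigl(2r/(t-2)\bigr)$, which implies statement 2.
\end{proof}

\begin{corollary}\label{few}
Let $k\to\infty$ and $2\le r=o(\log k)$. The supremum of $\delta$ over all finite fields and all $k\times(k+r)$ generator matrices is
\[
2+(1+o(1))\,k^{-1/(r-1)} .
\]
It is attained asymptotically by shortened Hamming codes.
\end{corollary}
\begin{proof}
Put $u=k^{1/(r-1)}$, so that $u\to\infty$. If $\delta>2$, apply Theorem \ref{anyfield} with $t=\min\{\delta,3\}$. It gives $1/(t-2)=\theta-1\ge u-2$. For large $k$ this forces $t<3$, so $\delta\le2+1/(u-2)$.

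Conversely, let $q$ be the least prime greater than $u$. Then $q=(1+o(1))u$ by the prime number theorem, and $N_q(r)\ge q^{r-1}+r-1\ge k+r$. Now apply Lemma \ref{hamming}.
\end{proof}

\subsection{Arbitrary generator matrices in fixed characteristic}

We now lower the base $\theta+1$ in Theorem \ref{anyfield} to $\theta+o(1)$ when the characteristic is fixed. For $\gamma>\theta$, a $\gamma$-extremal set may still carry $t$-served functions. We show that each of them is a majority vote of a bounded number of dual codewords, and that such votes span a small space.

\begin{lemma}\label{majority}
For $t>2$ and $\gamma>\theta$ there is an integer $M_0=M_0(t,\gamma)\ge1$ with the following property. Let $Z$ be $\gamma$-extremal, let $f$ be $t$-served on $Z$, and let $M\ge M_0$. Then there are $g_1,\ldots,g_M\in V_Z$, not necessarily distinct, such that at every $y\in Z$ more than $M/2$ of the values $g_a(y)$ equal $f(y)$.
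\end{lemma}
\begin{proof}
Let $\sigma$ be the midpoint of $1/\gamma$ and $1/\theta$, and put
\[
\Delta=\sigma-1/\gamma,\qquad b=1-\sigma,\qquad\eta=(t-1)b-1 .
\]
Then $\Delta>0$, and $\eta>0$ because $1-1/\theta=1/(t-1)$. Call $g\in V_Z$ \emph{close} if $\alpha(g)\ge\sigma$.

\emph{Step 1: the close words have total weight $W\ge2+2\eta$.}
Write $\beta(g)=1-\alpha(g)$. A word that is not close has $\beta(g)>b$. Since $tb>1$, inequality \eqref{load} shows that some word is close. Let $g_0$ be a close word with the least value of $\beta$, and put $x=\min\{\beta(g_0),b/2\}$.

By \eqref{spread}, $\beta(g)+\beta(g_0)\ge1-1/\gamma>b$ for $g\ne g_0$. Together with $\beta(g)\ge\beta(g_0)$, this shows that every other close word has $\beta(g)\ge b-x$. Using \eqref{load} and $w_0=w(g_0)\le1$, we obtain
\begin{align*}
1&\ge w_0x+(W-w_0)(b-x)+(t-W)b\\
&=tb-Wx-w_0(b-2x)\;\ge\;(t-1)b-(W-2)x .
\end{align*}
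Hence $(W-2)x\ge\eta$. Since $0\le x\le1/2$, we get $W\ge2+2\eta$.

\emph{Step 2: the close words lie in an affine space of bounded dimension.}
Let $g_1,\ldots,g_h$ be close and affinely independent. Form $T\subseteq[h]$ by including each index independently with probability $s=\Delta/2$. Let $Y_T=\bigcap_{a\in T}A_{g_a}$, with $Y_\emptyset=Z$. By \eqref{spread},
\[
\E|Y_T|/|Z|\le\E\gamma^{1-|T|}=\gamma\,\bigl(1-s(b+\Delta)\bigr)^h .
\]
A point that lies outside exactly $\ell$ of the sets $A_{g_a}$ belongs to $Y_T$ with probability $(1-s)^\ell$. The average of $\ell$ over $Z$ is at most $hb$. By convexity, $\E|Y_T|/|Z|\ge(1-s)^{hb}$. Take logarithms and use $\ln(1-s)\ge-s-s^2$, valid for $s\le1/2$. This gives
\[
-hb(s+s^2)\le\ln\gamma-hs(b+\Delta),
\]
so $h\Delta^2/4=h(s\Delta-s^2)\le\ln\gamma$. The close words therefore lie in an affine subspace $E_0\subseteq V_Z$ of dimension less than $D=\lceil4\Delta^{-2}\ln\gamma\rceil$.

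\emph{Step 3: there are at most $L=\Delta^{-D}$ close words.}
This step follows \cite{krsw}. Choose $y_1,\ldots,y_D\in Z$ uniformly and independently, and put $E_j=\{g\in E_{j-1}:g(y_j)=f(y_j)\}$. Fix a close word $g$ and suppose that $g\in E_{j-1}$.

If $E_{j-1}$ contains some $g'\ne g$, then by \eqref{spread} we have $y_j\in A_g\setminus A_{g'}$ with probability at least $\Delta$. In that case $g\in E_j$ and $\dim E_j<\dim E_{j-1}$. If $E_{j-1}=\{g\}$, then $E_j=\{g\}$ with probability at least $\sigma\ge\Delta$. Hence $\Pr[E_D=\{g\}]\ge\Delta^D$. These events are disjoint for distinct $g$, which proves the bound.

\emph{Step 4: rounding.}
For the close words $g$, choose integers $m_g\ge0$ with sum $M$ and $m_g\le Mw(g)/W+1$. List each $g$ exactly $m_g$ times. By \eqref{served}, the number of listed words that differ from $f$ at any given point is at most
\[
\frac MW+L\le\frac{M}{2+2\eta}+L .
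\]
This is less than $M/2$ once $M$ is large in terms of $t$ and $\gamma$.
\end{proof}

In characteristic $p$, a suitable power of a majority vote is a polynomial in the votes.

\begin{lemma}\label{frobenius}
Let $\F$ have characteristic $p$, and let $P$ be a power of $p$. If at least $P$ of the elements $a_1,\ldots,a_{2P-1}\in\F$ are equal to $a$, then
\[
a^P=\sum_{S\subseteq[2P-1],\ |S|=P}\ \prod_{j\in S}a_j .
\]
\end{lemma}
\begin{proof}
We have $\prod_j(1+a_jz)=(1+az)^Pu(z)=(1+a^Pz^P)u(z)$, where $u(0)=1$ and $\deg u\le P-1$. Compare the coefficients of $z^P$.
\end{proof}

\begin{theorem}\label{charp}
For $t>2$ and $\gamma>\theta$ there is a constant $K=K(t,\gamma)$ such that every generator matrix with redundancy $r$ and $\delta\ge t$, over any finite field of characteristic $p$, satisfies
\[
n\le K^p\gamma^r .
\]
\end{theorem}
\begin{proof}
Let $Z$ be $\gamma$-extremal and put $m=\rho(Z)$. Let $P$ be the least power of $p$ with $P\ge M_0$, so that $P\le pM_0$. Let $U\subseteq\F^Z$ be the span of all pointwise products of $P$ elements of $V_Z$.

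Clearly $g^P\in U$ for $g\in V_Z$. By Lemma \ref{majority} with $M=2P-1$ and Lemma \ref{frobenius}, we also have $f^P\in U$ for every $t$-served $f$. The map $a\mapsto a^P$ is an automorphism of $\F$. So the $P$-th powers of a spanning set of $\F^Z$ again span $\F^Z$, and Lemma \ref{span} gives $U=\F^Z$. Thus $m\ge1$, and counting monomials in a basis of $V_Z$ gives $|Z|\le\binom{m+P-1}{P}$. Therefore
\[
|Z|\gamma^{-m}\le\sum_{j\ge0}\binom{j+P}{P}\gamma^{-j}=(1-1/\gamma)^{-(P+1)} .
\]
By \eqref{extremal}, the theorem holds with $K=(1-1/\gamma)^{-2M_0}$.
\end{proof}

\begin{corollary}\label{asymp}
Fix $t>2$ and a prime $p$. As $k\to\infty$, every generator matrix with $\delta\ge t$ over a finite field of characteristic $p$ has redundancy at least $(1-o(1))\log_\theta k$, uniformly in the field. In particular, for a fixed prime power $q$ and any finite field containing $\F_q$, the least redundancy of a generator matrix with $\delta\ge2+1/(q-1)$ is $(1+o(1))\log_qk$.
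\end{corollary}
\begin{proof}
Theorem \ref{charp} gives $r\ge(\ln k-p\ln K)/\ln\gamma$ for every $\gamma>\theta$. The matching upper bound is Lemma \ref{hamming}.
\end{proof}

\subsection{Rates above three}

Hamming codes do not reach rates above $3$. The following construction shows that logarithmic redundancy nevertheless suffices for every fixed rate.

\begin{theorem}\label{construction}
For every finite field, every $t>2$ and every $k\ge2$, there is a systematic linear code with $\delta\ge t$ and at most $8t^2\lceil\ln k\rceil$ parity servers.
\end{theorem}
\begin{proof}
Put $T=\lceil t-1\rceil\le t$ and $m=\lceil\ln k\rceil$. The fraction of words in $[8T]^{Tm}$ that agree with a given word in at least $m$ positions is at most
\[
\binom{Tm}{m}(8T)^{-m}\le(e/8)^m<e^{-m}\le1/k .
\]
So we can greedily choose words $u_1,\ldots,u_k$, any two of which agree in fewer than $m$ positions. For each pair $(a,s)\in[Tm]\times[8T]$, let a parity server store the sum of the objects $j$ with $u_j(a)=s$. This uses $8T^2m$ parity servers.

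For each $a\in[Tm]$, the parity server $(a,u_i(a))$ and the data servers $j\ne i$ with $u_j(a)=u_i(a)$ form a recovery set for object $i$. Assign rate $1/m$ to each of these $Tm$ sets and rate $1$ to $\{i\}$. Every server lies in at most $m$ of the sets, so no load exceeds $1$. The total rate is $1+T\ge t$.
\end{proof}

\begin{corollary}\label{order}
Over every finite field, the least redundancy of a generator matrix with $k\ge2$ rows and $\delta\ge t>2$ lies between $\frac{t-2}{2}\ln\frac kt$ and $8t^2\lceil\ln k\rceil$. For fixed $t$ it is $\Theta(\log k)$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{anyfield} and \ref{construction}.
\end{proof}

\begin{remark}\label{coverfree}
The factor $t^2$ is nearly optimal for systematic linear codes whose allocations use at most one parity server per recovery set. Let $S_i$ be the set of parity servers that depend on object $i$. If $S_i\subseteq S_{j_1}\cup\cdots\cup S_{j_s}$ with $i\notin\{j_1,\ldots,j_s\}$, then every such recovery set for $i$ meets $\{i,j_1,\ldots,j_s\}$, and so $t\le s+1$. The sets $S_i$ therefore form an $s$-cover-free family for every integer $s<t-1$. For $s\ge2$ and $k$ large in terms of $s$, such a family needs $\Omega(s^2\log k/\log s)$ points \cite{furedi}.
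\end{remark}

\section{Conclusion}\label{concl}

We proved a Hamming bound for service rates in which the target rate replaces the alphabet size. It shows that shortened Hamming codes are optimal at rate $2+1/(q-1)$ among systematic schemes over all finite alphabets. For $r\ge3$, the Hamming codes are the only systematic linear codes that meet the bound. For arbitrary generator matrices, Hamming codes remain asymptotically optimal in each fixed characteristic, and also over all finite fields when $2\le r=o(\log k)$. The least redundancy of a linear code thus jumps from at most one server for $t\le2$ to $\Theta(\log k)$ for every fixed $t>2$.

Two questions remain open. First, we do not know whether the exact inequality $n\le N_\theta(r)$ holds for all non-systematic generator matrices, or whether the dependence on $p$ in Theorem \ref{charp} can be removed. Second, for large $t$ the bounds of Corollary \ref{order} differ by a factor of order $t$. By Remark \ref{coverfree}, a substantially better systematic linear construction would have to combine several parity servers in its recovery sets, as the Hamming codes do.

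\end{document}
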